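# A square-root inequality and a short proof of conditional typicality

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short, self-contained proof of Maume-Deschamps's exponential bound for empirical conditional probabilities of a process $(X_j)_{j\ge0}$ with summable $\Phi_{\mathcal C}$-mixing coefficients. The tools are a telescoping sum, the inequality $1-e^{-z}\le z$ and Markov's inequality. Under the same assumptions, the proof also gives an exponent that is linear, instead of quadratic, in the probability of the conditioning set.

*Keywords*: conditional typicality, weak dependence, concentration, dynamical systems.

*AMS classification*: 60E15, 37A50.

This note is concerned with the estimation of a conditional probability by a quotient of two counts. Csiszár [Cs] studied such quotients in connection with the estimation of the order of a Markov chain. Maume-Deschamps [M1, Theorem 1.1.5] obtained an exponential bound under a weak dependence condition modelled on [DP], which is suited to dynamical systems.

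Her proof first converts the dependence condition, by duality, into a bound on conditional expectations. It then quotes a moment inequality of Dedecker and Doukhan [DD], passes from moments to tails as in [DP], and splits the deviation of the quotient into three events. The shortest alternative we know keeps the first and last steps. In between, it builds a martingale, bounds its increments and applies Azuma's inequality [A]; see [GO] for this method in the Markov case. The short operator proof of Hoeffding's inequality in [K] concerns Markov chains with a spectral gap.

Here the dependence condition is applied once, as it stands, to the increments of an exponential weight. The weight is chosen so that the resulting error cancels. No conditional expectation, martingale, moment inequality or second-order estimate such as Hoeffding's lemma is needed. A vanishing denominator requires no separate estimate.

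Several ingredients are borrowed. Expanding a function of a partial sum into its increments, and bounding one covariance per increment, is a device of Rio [R, Chapter 2] that also underlies [DD]. Tail bounds for the square root of a count go back to Okamoto [O] in the binomial case. The use of a pathwise bound on the quotient comes from [M1]. To our knowledge, the cancellation and the resulting Proposition 1.1.1 are new. Related bounds are due to Samson [S], for uniformly mixing sequences with $\sum_k\sqrt{\phi_k}<\infty$, and to Hang and Steinwart [HS], who prove a Bernstein inequality with a logarithmic loss for geometrically decreasing coefficients.

We now fix the setting. The process $(X_j)_{j\ge0}$ takes its values in a measurable space $\Sigma$ and need not be stationary. We are given a vector space $\mathcal C$ of bounded measurable real functions on $\Sigma$, with a semi-norm $C(\cdot)$.

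**Definition 1** Put $\mathcal M_i=\sigma(X_0,\dots,X_i)$. For $k\ge0$, let $\Phi_{\mathcal C}(k)$ be the supremum of $|\mathrm{Cov}(Y,f(X_{i+k}))|$ over all $i\ge0$, all $\mathcal M_i$-measurable $Y$ with $\mathbb E|Y|\le1$, and all $f\in\mathcal C$ with $C(f)\le1$.

**Assumption 1** There is a finite $D>0$ such that $\sum_{k\ge0}\Phi_{\mathcal C}(k)\le D$.

By homogeneity, for $i\le j$, $f\in\mathcal C$ and $Y$ bounded and $\mathcal M_i$-measurable,
$$|\mathrm{Cov}(Y,f(X_j))|\le C(f)\,\Phi_{\mathcal C}(j-i)\,\mathbb E|Y|.\tag{$*$}$$

**Remarks 1** Assumption 1 is equivalent to the condition $\sum_{k<n}(n-k)\Phi_{\mathcal C}(k)=O(n)$ of [M1], by monotone convergence. We include $X_0$ in $\mathcal M_i$, as the proof in [M1] requires and as its author does when restating the definition in [M2]. Remark 3 treats the definition as printed in [M1].

Let $(\mathcal P_k)_{k\ge0}$ be countable partitions of $\Sigma$ such that each $P\in\mathcal P_k$, $k\ge1$, has a predecessor $\tilde P\in\mathcal P_{k-1}$:
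$$X_j\in P\ \Longrightarrow\ X_{j-1}\in\tilde P\qquad\text{almost surely, for all }j\ge1.\tag{$**$}$$
Write
$$N_i^\ell(P)=\sum_{j=i}^{\ell-1}\mathbf 1_P(X_j),\qquad Q_i^\ell(P)=\frac{\mathbb E N_i^\ell(P)}{\ell-i}.$$
For $n\ge2$, the estimator and its target are
$$\hat g_n(P)=\frac{n-1}{n}\,\frac{N_1^{n+1}(P)}{N_0^{n-1}(\tilde P)},\qquad Q_n(P|\tilde P)=\frac{Q_1^{n+1}(P)}{Q_0^{n-1}(\tilde P)}.$$
We count a zero denominator in $\hat g_n(P)$ as a deviation larger than any $t$. Our bounds therefore hold whatever value the estimator is given in that case.

Section 1.1 proves the theorem of [M1], which is part (ii) of Theorem 1.1.3. Section 1.2 carries the proof over to dynamical systems.

## 1.1 Conditional typicality via a square-root inequality

We begin with sums of nonnegative variables.

**Proposition 1.1.1** *Let $\xi_1,\dots,\xi_m$ be bounded nonnegative random variables with sum $S$. Let $A>0$, and let $a_k\ge0$ satisfy $\sum_{k\ge0}a_k\le A$. Assume that*
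$$|\mathrm{Cov}(Y,\xi_j)|\le a_{j-i}\,\mathbb E|Y|\tag{1.1}$$
*whenever $1\le i\le j\le m$ and $Y$ is a bounded measurable function of $\xi_1,\dots,\xi_i$. Then*
$$\mathbb P\left(\big|\sqrt S-\sqrt{\mathbb ES}\big|>s\right)\le2e^{-s^2/(2A)}\qquad\text{for all }s>0.\tag{1.2}$$

*Proof.* By scaling we may take $A=1$. We may also assume $\mathbb ES>0$. To treat both tails together, let $(u_j,v_j)$ be either $(\xi_j,\mathbb E\xi_j)$ for all $j$, or $(\mathbb E\xi_j,\xi_j)$ for all $j$. Fix $y>0$, put $x=y+s$, and define $W_0=1$ and
$$z_j=\frac s2\Big(\frac{u_j}{x}-\frac{v_j}{y}\Big),\qquad W_j=e^{z_1+\dots+z_j},\qquad\Delta_j=W_j-W_{j-1}.$$

Since $u_j-v_j$ is centred and $W_j=1+\sum_{i\le j}\Delta_i$, inequality (1.1) with $Y=\Delta_i$ gives
$$\sum_j\mathbb E\big[(u_j-v_j)W_j\big]=\sum_{i\le j}\mathbb E\big[(u_j-v_j)\Delta_i\big]\le\sum_i\mathbb E|\Delta_i|.\tag{1.3}$$

On the other hand, $\Delta_j=(1-e^{-z_j})W_j\le z_jW_j$. Both $2xz_j$ and $2yz_j$ are at most $s(u_j-v_j)$, because $u_j,v_j\ge0$ and $x>y$. Hence
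$$(x+y)\Delta_j+s|\Delta_j|=\max(2x\Delta_j,\,2y\Delta_j)\le s(u_j-v_j)W_j.$$
Sum over $j$, take expectations and use (1.3). The terms $\mathbb E|\Delta_j|$ cancel, leaving $\sum_j\mathbb E\Delta_j\le0$, that is, $\mathbb EW_m\le1$.

If $\sum u_j\ge x^2$ and $\sum v_j\le y^2$, then $W_m\ge e^{s^2/2}$. So, by Markov's inequality,
$$\mathbb P\Big(\sum u_j\ge(y+s)^2,\ \sum v_j\le y^2\Big)\le e^{-s^2/2}.$$
The first choice of $(u_j,v_j)$, with $y=\sqrt{\mathbb ES}$, bounds the upper tail in (1.2). The second, with $y=\sqrt{\mathbb ES}-s$, bounds the lower tail, which is empty unless this $y$ is positive. ∎

The passage to quotients is deterministic.

**Corollary 1.1.2** *Let $N$ and $M$ be nonnegative random variables with finite means $\bar N$ and $\bar M>0$, both satisfying (1.2). Assume that $N\le4M$ almost surely on $\{M>0\}$. Then, for $t>0$ and $\tau=\min(t,1)$,*
$$\mathbb P\left(M=0\ \text{ or }\ \Big|\frac NM-\frac{\bar N}{\bar M}\Big|>t\right)\le2\exp\Big(-\frac{\tau^2\bar M}{900A}\Big).$$

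*Proof.* Take $s=\tau\sqrt{\bar M}/15$. Outside an event of probability $p\le4e^{-s^2/(2A)}$, we have $|\sqrt N-\sqrt{\bar N}|\le s$ and $|\sqrt M-\sqrt{\bar M}|\le s$. Then $M>0$, so $\rho=\sqrt{N/M}\le2$ and
$$\big|\rho\sqrt{\bar M}-\sqrt{\bar N}\big|=\big|\rho\,(\sqrt{\bar M}-\sqrt M)+(\sqrt N-\sqrt{\bar N})\big|\le3s.$$
Thus $|\rho-\sqrt{\bar N/\bar M}|\le\tau/5$, and therefore $|\rho^2-\bar N/\bar M|\le\frac\tau5\left(4+\frac\tau5\right)\le t$. Finally, $p\le\sqrt p\le2e^{-s^2/(4A)}$. ∎

**Theorem 1.1.3** *Suppose that Assumption 1 and $(**)$ hold and that the indicators of the atoms of the partitions belong to $\mathcal C$. Let $n\ge2$, $k\ge1$ and $P\in\mathcal P_k$, with $q=Q_0^{n-1}(\tilde P)>0$. Let $t>0$ and $\tau=\min(t,1)$.*

*(i) For every $c>0$ such that $C(\mathbf 1_P)\le c$ and $C(\mathbf 1_{\tilde P})\le c$,*
$$\mathbb P\left(|\hat g_n(P)-Q_n(P|\tilde P)|>t\right)\le2\exp\Big(-\frac{\tau^2nq}{1800\,Dc}\Big).$$

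*(ii) Put $K=(60D)^{-2}$. For every $\varepsilon<1$ such that $q\ge n^{-\varepsilon/2}\max\big(C(\mathbf 1_P),C(\mathbf 1_{\tilde P})\big)$,*
$$\mathbb P\left(|\hat g_n(P)-Q_n(P|\tilde P)|>t\right)\le2e^{-K\tau^2n^{1-\varepsilon}}\le4e^{-Kt^2n^{1-\varepsilon}}+2e^{-Kn^{1-\varepsilon}}.$$

*For a stationary process, $Q_n(P|\tilde P)=\mathbb P(X_1\in P\mid X_0\in\tilde P)$.*

*Proof.* Let $N=N_1^{n+1}(P)$ and $M=N_0^{n-1}(\tilde P)$. By $(*)$ and Proposition 1.1.1, both satisfy (1.2) with $A=Dc$. By $(**)$, $N\le M+1$, so $N\le2M$ when $M>0$. Moreover,
$$\hat g_n(P)-Q_n(P|\tilde P)=\frac{n-1}n\Big(\frac NM-\frac{\bar N}{\bar M}\Big),\qquad\bar M=(n-1)q\ge\frac{nq}2.$$
Corollary 1.1.2 gives (i).

For (ii), take $c=qn^{\varepsilon/2}$. If $2Dc\ge1$, then $q\le2Dc$, so
$$\frac qc\ge\frac{q^2}{2Dc^2}=\frac{n^{-\varepsilon}}{2D},$$
and (i) gives the claim.

If $2Dc<1$, let $I$ be one of the indicators summed in $N$ or $M$, and let $p=\mathbb EI$. Inequality $(*)$ with $i=j$ and $Y=I-p$ yields $p(1-p)\le2Dc\,p(1-p)$. Hence $I$ is almost surely constant. So are $N$ and $M$, and the probability in (ii) is zero.

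In the stationary case, $Q_n(P|\tilde P)=\mathbb P(X_1\in P)/\mathbb P(X_0\in\tilde P)$, which is the stated conditional probability by $(**)$. ∎

**Remark 2** Suppose that the semi-norms of the indicators stay bounded above and away from zero, as for intervals with the total variation semi-norm. The bound of [M1] then tends to zero when $nq^2\to\infty$. Part (i) needs only $nq\to\infty$.

**Remark 3** Two definitions are printed in [M1] slightly differently from the way they are used there. The following comments are not needed for the proof above.

(a) The printed formula for $N_i^\ell$ puts one more term in the numerator $N$. Then $N\le M+2\le3M$ on $\{M>0\}$, and the proof is unchanged.

(b) The printed definition of $\mathcal M_i$ omits $X_0$. For a stationary process, this does not alter the coefficients. In general, the theorem survives with its exponents divided by $6$, provided that some $\mathbf 1_P(X_j)$ or $\mathbf 1_{\tilde P}(X_j)$ with $j\ge1$ is not almost surely constant. Indeed, this forces $A=Dc\ge1/2$, as above. The proposition applies to $N$ and to $M'=M-\mathbf 1_{\tilde P}(X_0)$, and
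$$|\sqrt M-\sqrt{\mathbb EM}|\le|\sqrt{M'}-\sqrt{\mathbb EM'}|+1.$$
So $M$ satisfies (1.2) with $6A$ in place of $A$: for $s\ge2$ use $s-1\ge s/2$, while for $s<2$ the bound exceeds $1$.

Without that proviso, omitting $X_0$ makes (ii) false. Let $X_j=(j,\omega)$ with $\omega$ a fair bit, and let $\mathcal C$ consist of the bounded $f$ for which $C(f)=\sum_{j\ge1}2^j|f(j,0)-f(j,1)|$ is finite. The printed coefficients are at most $2^{-k}$. Take $P=\{(2,0),(2,1)\}$, $\tilde P=\{(0,0),(1,0),(1,1)\}$ and $\mathcal P_0=\{\tilde P,\tilde P^c\}$. Let $\mathcal P_1$ consist of $P$ and singletons, and all later partitions of singletons. Both semi-norms vanish, yet $|\hat g_n(P)-Q_n(P|\tilde P)|\ge1/9$ for all $n\ge3$.

## 1.2 The case of dynamical systems

Let $T:\Sigma\to\Sigma$ preserve a probability measure $\mu$. Suppose that for all $k\ge0$, $\varphi\in L^1(\mu)$ and $\psi\in\mathcal C$,
$$|\mathrm{Cov}_\mu(\varphi\circ T^k,\psi)|\le\Phi(k)\,\|\varphi\|_1\,C(\psi),\qquad\text{where }\sum_{k\ge0}\Phi(k)\le D.\tag{1.4}$$
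The hypotheses of [M1, Section 1.2] give this after doubling $\Phi$.

Consider sets $P$ and $\tilde P$ with $P\subset T^{-1}\tilde P$, for instance the cylinders $A_{i_0,\dots,i_{k-1}}$ and $A_{i_1,\dots,i_{k-1}}$ of a partition. For $n\ge2$, put
$$N=\sum_{j=0}^{n-1}\mathbf 1_P\circ T^j,\qquad M=\sum_{j=0}^{n-2}\mathbf 1_{\tilde P}\circ T^j,\qquad\hat g_n(P)=\frac{n-1}n\,\frac NM.$$
As in [DP] and [M1], time has to be reversed. Here it is enough to list the terms of each sum backwards.

**Theorem 1.2.1** *Assume (1.4). Let $P\subset T^{-1}\tilde P$, with $\mathbf 1_P,\mathbf 1_{\tilde P}\in\mathcal C$ and $q=\mu(\tilde P)>0$. Then assertions (i) and (ii) of Theorem 1.1.3 hold for $\mathbb P=\mu$, with $\mu(P)/\mu(\tilde P)$ in place of $Q_n(P|\tilde P)$.*

*Proof.* Let $(\psi,m)$ be $(\mathbf 1_P,n)$ or $(\mathbf 1_{\tilde P},n-1)$, and set $\xi_j=\psi\circ T^{m-j}$ for $1\le j\le m$. A bounded measurable function $Y$ of $\xi_1,\dots,\xi_i$ has the form $\varphi\circ T^{m-i}$. For $j\ge i$, the invariance of $\mu$ and (1.4) give
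$$|\mathrm{Cov}_\mu(Y,\xi_j)|=|\mathrm{Cov}_\mu(\varphi\circ T^{j-i},\psi)|\le c\,\Phi(j-i)\,\mathbb E|Y|.$$
Also $N\le M+2$, so $N\le3M$ when $M>0$. The proof of Theorem 1.1.3 now applies, with the last display in place of $(*)$. ∎

For cylinders, part (ii) gives the conditional estimate of [M1, Theorem 1.2.1].
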